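# The Minimax Width of an Approximately Sufficient Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many neurons a layer needs in order to be approximately sufficient for a region-separated input. Let the input lie in $m$ convex regions of the unit ball of $\mathbb R^p$, at mutual distance at least $\gamma$. For $\gamma$ below an absolute constant, the worst-case width needed to keep the excess Bayes error at most $\delta$ is of order
$$\min\Big\{p,\ m^2,\ \gamma^{-2}\log\frac{1+\gamma m}{\delta}\Big\}.$$
The lower bound allows the anchor points to depend on the distribution, and allows arbitrary later layers. For widths $k$ between $(\log m)^{10}$ and $\min\{p,m\}/(\log m)^{10}$, we find the minimax error itself. It equals $\Phi(\sqrt{2\log m}-\gamma\sqrt{k/2})+o(1)$, and untrained Gaussian anchors attain it. We also obtain the leading constant for margins below $m^{-3/4}$, where learned anchors do better. The upper bounds rest on an exact inequality: among convex sets at a given mutual distance, the vertices of a regular simplex are the hardest to distinguish in Gaussian noise.

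**Keywords:** anchor points, approximate sufficiency, region separation, minimax width, convex hypotheses

## 1 Introduction

A neural network cannot recover information that its first layer discards. Shen and Dong [19] study this loss through statistical sufficiency, viewing each neuron as a pairwise function of the input and an anchor point. Their finite-width theory concerns inputs supported on $m$ convex regions, with the conditional law of the target constant on each. Their Theorems 8 and 9 propose one neuron per region as enough for sufficiency, and their Section 8.3 observes that favorable geometry may require fewer.

We ask for the best possible guarantee in this model. Given the number of regions and the margin between them, how much must the best layer of width $k$ lose?

The answer departs from one neuron per region in both directions. With a constant margin, order $\log m$ neurons give any fixed accuracy. With margin $m^{-1/2}$, there are distributions of Bayes error zero for which every layer of $m$ neurons has Bayes error $1-o(1)$. At smaller margins the same holds for every width $o(m^2)$. The sufficiency claim for $m$ neurons therefore needs further hypotheses, even in approximate form.

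Between these cases, we determine the width up to absolute constants in all four parameters. We also find its leading constant outside an intermediate range, where our bounds differ by a factor of at most two. Both sides reduce to one experiment: identifying one of $s$ equidistant points, at distance $\gamma\sqrt k$, in standard Gaussian noise. For random anchors $s=m$. Learned anchors can lower $s$ to about $m^2/k$.

**Paper Structure.** Section 2 reviews earlier work, and Section 3 defines the minimax problem. Section 4 compares convex regions with points. Sections 5 and 6 give the upper and lower bounds, which Section 7 combines into the main results. Section 8 concludes. The proofs are in the appendix.

## 2 Related Work

**Separating Convex Sets.** Bandeira, Mixon and Recht [4] study when random projections keep convex sets disjoint, and note that projecting onto $\binom m2$ separating directions does so. Van den Berg [5] shows that $\binom m2$ separating hyperplanes can be necessary. Egosi, Yehudai and Shamir [10] bound the width needed to classify every point in a family of balls. These results require separation of all points, and do not bound the Bayes error from below. The width bounds in [9, 15] concern random weights.

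**Random Projections and Sketching.** The margin argument of Arriaga and Vempala [3], with a union bound over competing regions, gives width $O(\gamma^{-2}\log(m/\delta))$; see also [20]. A logarithm resembling ours appears in the optimal Johnson–Lindenstrauss dimension [2, 13, 14], although a sufficient layer need not preserve distances. Our lower bound borrows an idea from Price and Woodruff [17]: adding isotropic noise to the input turns any linear sketch into a Gaussian channel.

**Gaussian Testing and Comparison.** Testing two convex sets of Gaussian means is exactly as hard as testing their closest points [6]. Goldenshluger, Juditsky and Nemirovski [12] treat several convex hypotheses by aggregating pairwise tests. Comparisons between point configurations go back to Slepian [21], and entropic versions appear in [1]. Our interpolation is modeled on Chatterjee's proof of the Sudakov–Fernique inequality [7]. The error exponents for equidistant signals are classical [11, 18]. The weak simplex theorem [16] concerns the opposite extremum: the simplex is the easiest configuration under an energy constraint.

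**Contribution of This Work.** To our knowledge, three things are new. The first is a tight lower bound on the Bayes error of distribution-dependent layers for convex regions. The second is an upper bound that improves on random projection and matches the lower bound. The third is the exact worst-case risk of testing any number of convex Gaussian hypotheses at a given mutual distance.

## 3 Preliminaries

Throughout, $\Phi$ is the standard normal distribution function, and $g$ denotes an independent standard Gaussian vector of the appropriate dimension. For finite-valued $U$, let $\operatorname{Err}(U\mid Z)$ be the least probability of error in predicting $U$ from $Z$. We assume $m\ge2$.

### 3.1 Region Separation with a Margin

**Definition 1.** The class $\mathcal P(p,m,\gamma)$ consists of the laws of $(X,Y)$, with $Y$ finite-valued, such that:

- $X$ lies almost surely in a union of at most $m$ compact convex subsets $\mathcal R_i$ of the unit ball of $\mathbb R^p$;
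- distinct regions are at distance at least $\gamma$;
- $P(Y\mid X=x)$ is constant on each region.

We write $J$ for the index of the region containing $X$.

In [19] the regions also have nonempty interior and make up the support of $X$. Our upper bounds do not need these properties, and our examples have them.

### 3.2 Minimax Error and Width

**Definition 2.** With $\sigma$ the ReLU activation, set
$$\mathcal E(k)=\sup_{\mathcal P(p,m,\gamma)}\ \inf_{\alpha\in\mathbb R^{p\times k},\ \beta\in\mathbb R^k}\Big\{\operatorname{Err}\big(Y\mid\sigma(\alpha^\top X+\beta)\big)-\operatorname{Err}(Y\mid X)\Big\}.$$
The minimax width $W(\delta)$ is the least $k\ge1$ with $\mathcal E(k)\le\delta$.

Define $\mathcal E_0(k)$ and $W_0(\delta)$ in the same way for *oblivious* anchors. Here a distribution for $(\alpha,\beta)$ is fixed before the law of $(X,Y)$, and the excess error is averaged over it.

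Clearly $\mathcal E\le\mathcal E_0$, and both are nonincreasing in $k$ and $\gamma$. As with sufficiency itself, the predictor applied to the layer is unrestricted.

**Lemma 1.** *Both minimax errors are unchanged if the expression in braces is replaced by $\operatorname{Err}(J\mid\alpha^\top X)$. Moreover, for any statistic $Z$ of $X$, the quantity $\mathbb E\|P(Y\mid Z)-P(Y\mid X)\|_1$ is at most $4\operatorname{Err}(J\mid Z)$. When $Y=J$, it is at least $2\operatorname{Err}(J\mid Z)$.*

### 3.3 Two Gaussian Benchmarks

Let $e_s(d)$ be the Bayes error for $s$ equiprobable points at mutual distance $d$, observed in standard Gaussian noise:
$$e_s(d)=\mathbb P\Big(g_1+d/\sqrt2<\max_{2\le j\le s}g_j\Big).$$
For real $n\ge2$, let $b_n(r)$ be the infimum of the Bayes error over all finite families of at least $n$ equiprobable points in a ball of radius $r$, in any dimension. Put $z_n=\Phi^{-1}(1-1/n)$ and
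$$\Psi(H,D)=\inf_{0<\rho\le1}(1+\rho)\Big(H+\frac D\rho\Big)=\begin{cases}(\sqrt H+\sqrt D)^2,&D\le H,\\ 2(H+D),&D\ge H.\end{cases}$$
This function is continuous, increasing and homogeneous of degree one. It lies between $H+D$ and $2(H+D)$.

The following estimates are classical [11, 18]. We prove them in the form needed here.

**Lemma 2.** *Let $0<\delta\le1/2$ and $D=\log(1/\delta)$.*

*(a) If $d^2\ge4\Psi(\log s,D)$, then $e_s(d)\le\delta$.*

*(b) $b_n(r)\ge\Phi(z_n-r)$.*

*(c) For each $c\in(0,1)$ there is $n_c$, independent of $\delta$, such that $b_n(r)\ge3\delta/2$ whenever $n\ge n_c$ and $r^2\le2(1-c)\Psi(\log n,D)$.*

## 4 Convex Regions in Gaussian Noise

A convex region can approach different neighbors at different places and from unrelated directions. Nevertheless, regions are never harder to distinguish than points at the same distances.

**Theorem 1.** *Let $\mathcal R_1,\dots,\mathcal R_s$ be closed convex sets in $\mathbb R^p$. Let $v_1,\dots,v_s$ be points of a Euclidean space with $\operatorname{dist}(\mathcal R_i,\mathcal R_j)\ge\|v_i-v_j\|$ for all $i,j$. For every random pair $(X,J)$ with $X$ bounded and $X\in\mathcal R_J$,*
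$$\operatorname{Err}(J\mid X+g)\le\operatorname{Err}(J\mid v_J+g).$$
*In particular, $\operatorname{Err}(J\mid X+g)\le e_s(d)$ if the sets are at mutual distance at least $d$.*

**Corollary 1.** *For any $s$ closed convex sets of Gaussian means at mutual distance at least $d$, some randomized test has error at most $e_s(d)$ at every mean in every set. The bound is optimal for the vertices of a regular simplex.*

The union bound over pairwise tests gives $(s-1)\Phi(-d/2)$, which becomes small at $d^2\approx8\log s$. Corollary 1 lowers this to the correct threshold, $d^2\approx4\log s$.

## 5 Upper Bounds for Random and Learned Anchor Points

In this section $\gamma\le10^{-4}$. Write
$$U(s,n)=e_s\big((1-54\sqrt\gamma)\,\gamma\sqrt n\big)+4s^2e^{-n\gamma^2}.$$

### 5.1 Random Anchor Points

From $n$ Gaussian neurons one can simulate an observation close to $\sqrt n\,X+g$. The simulation moves $X$ slightly, but the moved input still lies in well-separated convex regions, so Theorem 1 applies.

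**Theorem 2.** *Independent standard Gaussian anchors give $\mathcal E_0(n)\le U(m,n)$.*

### 5.2 Learned Anchor Points

Anchors adapted to the regions can first reduce the number of candidates. Divide the regions into $s$ groups, and use one neuron for each pair within a group. Each group then supplies at most one candidate.

**Theorem 3.** *For every integer $2\le s\le m$,*
$$\mathcal E\big(n+\lfloor m^2/(2s)\rfloor\big)\le U(s,n).$$

## 6 Lower Bounds for Arbitrary Anchor Points

In this section $0<\eta\le\eta_0$, where $\eta_0\le1/50$ is a sufficiently small absolute constant. Put $K=\eta^{-10}$ and $N=\lceil\eta^{-4}k\rceil$, and assume $k\ge K$.

### 6.1 Directions That No Layer Can Favor

We need many nearly orthogonal directions such that no $k$-dimensional subspace captures much more than its share of more than a few. Write $P_V$ for the orthogonal projection onto $V$.

**Lemma 3.** *If $\eta^{-9}k\le F\le e^k$, there are unit vectors $v_1,\dots,v_F\in\mathbb R^N$ such that:*

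*(i) distinct vectors have inner product at most $\eta$ in absolute value;*

*(ii) for every $k$-dimensional subspace $V$, at most $\eta^2F$ of the vectors satisfy $\|P_Vv\|>(1+\eta)\sqrt{k/N}$.*

### 6.2 The Construction

When $k\ll m$, one direction per region is enough. A wider layer could measure all those directions, so each region must use many of them while its convex hull stays away from the others.

Take a family of $s$-element sets of labels, called *lines*, any two of which share at most one label. Assign a vector $v_{L,i}$ from Lemma 3 to each incidence $i\in L$. Draw an incidence $(L,J)$ uniformly, let $Y=J$, and set
$$X'=\Big(a\,v_{L,J}+\tau g,\ \ \frac{\eta}{\sqrt s}\mathbf 1_L\Big),\qquad a=\frac{(1+4\eta)\gamma}{\sqrt2},\quad \tau=\frac{1-3\eta}{\sqrt N}.\tag{1}$$
The second block has one coordinate for each label in use. It is omitted if there is only one line.

The second block separates $J$ from labels outside $L$, but says nothing about which member of $L$ was drawn. The first block separates labels within $L$. Since two labels share at most one line, one hyperplane per pair can perform both tasks. The input $X$ is obtained by correcting $X'$ on the rare event that it leaves its region.

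**Theorem 4.** *Let $\gamma\le\eta$ and $K\le k\le p/K$. Suppose that the integer $s\ge4$ satisfies one of*
$$\text{(a)}\quad Kk\le s\le\min\{m,e^k\},\qquad\qquad\text{(b)}\quad Ks\le\min\{\sqrt m,\ \sqrt k,\ \gamma^{-2},\ m^2/k\}.$$
*Then there is a law in $\mathcal P(p,m,\gamma)$ with $Y=J$ such that every $\alpha\in\mathbb R^{p\times k}$ satisfies*
$$\operatorname{Err}\big(Y\mid\alpha^\top X,\|X\|\big)\ge(1-\eta)\,b_{s/2}\big((1+10\eta)\gamma\sqrt{k/2}\big)-2s\,e^{-k\gamma^2/\eta}.\tag{2}$$
*The right side of (2) is also a lower bound on $\mathcal E_0(k)$ for every integer $4\le s\le\min\{m,e^k\}$.*

Because $\|X\|$ is revealed, (2) covers inner products, distances, cosine similarities and Gaussian kernels. Any activation and any later layers may follow.

**Corollary 2.** *If $k\to\infty$, $k=o(\min\{p,m^2\})$ and $\gamma=k^{-1/2}$, then $\mathcal E(k)\to1$.*

The case $k=m$ is the example described in the introduction.

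## 7 The Optimal Number of Anchor Points

### 7.1 The Order of the Minimax Width

**Theorem 5.** *There are absolute constants $\gamma_0,c_1,c_2>0$ such that, for all $p\ge1$, $m\ge2$, $0<\gamma\le\gamma_0$ and $0<\delta\le1/2$,*
$$c_1\le\frac{W(\delta)}{\min\big\{p,\ m^2,\ \gamma^{-2}\log\frac{1+\gamma m}{\delta}\big\}}\le c_2.$$

### 7.2 The Leading Constant

Define
$$k^*(s)=4\gamma^{-2}\,\Psi\big(\log s,\log(1/\delta)\big),\qquad s_+=\min\{m,\gamma^2m^2\},\qquad s_-=\min\{\sqrt m,\gamma^2m^2\}.$$

**Theorem 6.** *Let $\gamma\to0$ and $\gamma m\to\infty$, with $\delta\in(0,1/2]$ allowed to vary. If $k^*(s_+)=o(\min\{p,m^2\})$, then*
$$(1-o(1))\,k^*(s_-)\le W(\delta)\le(1+o(1))\,k^*(s_+).$$
*If in addition $k^*(s_+)=o(m)$ or $\gamma\le m^{-3/4}$, then $W(\delta)=(1+o(1))\,k^*(s_+)$.*

*For oblivious anchors, $W_0(\delta)=(1+o(1))\,k^*(m)$ whenever $\gamma\to0$, $m\to\infty$ and $k^*(m)=o(p)$.*

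Since $s_-\ge\sqrt{s_+}$, we always have $k^*(s_-)\ge k^*(s_+)/2$.

### 7.3 The Error Below One Neuron per Region

**Theorem 7.** *Let $m\to\infty$ and $(\log m)^{10}\le k\le\min\{p,m\}/(\log m)^{10}$. Uniformly in $\gamma>0$, both $\mathcal E(k)$ and $\mathcal E_0(k)$ equal*
$$\Phi\big(\sqrt{2\log m}-\gamma\sqrt{k/2}\big)+o(1).$$

The worst-case error thus falls from nearly one to nearly zero around $k=4\gamma^{-2}\log m$, within a window of relative width $(\log m)^{-1/2}$. Throughout this transition, knowing the distribution gives no asymptotic minimax advantage over random anchors.

## 8 Conclusion

The width required for approximate sufficiency depends jointly on the number of regions and their margin. Table 1 summarizes the results at a fixed error level.

| Margin $\gamma=m^{-\kappa/2}$ | Learned anchors | Oblivious anchors |
|---|---|---|
| $0<\kappa<1$ | $4$ | $4$ |
| $1\le\kappa<3/2$ | between $2$ and $4(2-\kappa)$ | $4$ |
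| $3/2\le\kappa<2$ | $4(2-\kappa)$ | $4$ |
| $\kappa\ge2$ | $0$ (the width is of order $m^2$) | $4$ |

*Table 1: Limiting width in units of $\gamma^{-2}\log m$, for fixed $\delta$ and sufficiently large $p$.*

We have not determined the constant in the second row. There the construction is limited by the requirement that two lines share at most one label, which keeps the line size below $\sqrt m$.

## Appendix: Proofs

We use the following standard facts.

- For $u\ge0$, both $\mathbb P(g_1>u)$ and $\mathbb P(\|g\|>\sqrt N+u)$, with $g\in\mathbb R^N$, are at most $e^{-u^2/2}$. Also $\Phi(-u)\ge e^{-u^2/2}/(3+3u)$.
- For $0<u\le1$, $\mathbb P(|\chi_n^2/n-1|>u)\le2e^{-nu^2/8}$.
- Let $v$ be uniform on the unit sphere of $\mathbb R^N$, let $w$ be a unit vector, and let $\dim V=k$. For $0<u\le1$,
$$\mathbb P(|\langle v,w\rangle|>u)\le2e^{-Nu^2/2},\qquad\mathbb P\big(\|P_Vv\|^2>(1+u)k/N\big)\le e^{-ku^2/8}.$$
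The second bound follows from [8, Lemma 2.2].
- As $n\to\infty$, $z_n-\sqrt{2\log n}\to0$, and $\max_{j\le n}g_j-\sqrt{2\log n}\to0$ in probability.

### Proof of Lemma 1

The layer is a function of $\alpha^\top X$. With $\beta_j=\|\alpha_j\|$ it equals $\alpha^\top X+\beta$, so it determines $\alpha^\top X$.

Given an estimate $\hat J$, predict the Bayes label of region $\hat J$. This differs from the Bayes rule only when $\hat J\ne J$. The excess error of $Z$ is therefore at most $\operatorname{Err}(J\mid Z)$, with equality when $Y=J$. This proves the first claim.

Let $\pi_i=\mathbb P(J=i\mid Z)$. Then $\|P(Y\mid Z)-P(Y\mid X)\|_1\le2(1-\pi_J)$, with equality when $Y=J$. Finally, $\mathbb E[1-\pi_J\mid Z]=1-\sum_i\pi_i^2$ lies between $1-\max_i\pi_i$ and twice that number. ∎

### Proof of Lemma 2

**(a)** Put $r=d/\sqrt2$ and $\lambda=r/(1+\rho)$, where $0<\rho\le1$. Jensen's inequality, conditional on $g_1$, gives
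$$e_s(d)\le\mathbb E\Big(\sum_{j\ge2}e^{\lambda(g_j-g_1-r)}\Big)^\rho\le s^\rho\exp\Big(-\frac{\rho}{1+\rho}\cdot\frac{d^2}4\Big).$$
Choose the value of $\rho$ attaining $\Psi$.

**(b)** Center the ball at the origin. Consider a rule that outputs a list of at most $\ell<n$ indices. Let $q_i$ be the probability that it lists $i$ when the observation is pure noise. The average of the $q_i$ is at most $\ell/n$.

By the Neyman–Pearson lemma, the probability of listing $i$ under hypothesis $i$ is at most $\Phi(\Phi^{-1}(q_i)+r)$. This expression is increasing and concave in $q_i$. Hence
$$\mathbb P(\text{the list misses the true index})\ge\Phi(z_{n/\ell}-r).\tag{3}$$
Take $\ell=1$.

**(c)** We first show that, if $r^2=r_1^2+r_2^2$,
$$b_n(r)\ge\Phi(z_{n/\ell}-r_1)\,\Phi\Big(-r_2\sqrt{(1+1/\ell)/2}\Big).\tag{4}$$
Observing $\mu_i+g$ is equivalent to making two independent observations with means $(r_1/r)\mu_i$ and $(r_2/r)\mu_i$. Fix a decision rule. Given the first observation, list the indices whose conditional error is smaller than the second factor in (4).

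Among any $\ell+1$ points in a ball of radius $r_2$, two have squared distance at most $2r_2^2(1+1/\ell)$. For two means at distance $d$, one of the two errors is at least $\Phi(-d/2)$. So the list has at most $\ell$ members, and (3) gives (4).

Now put $H=\log n$, with $n$ large in terms of $c$. We may assume $r^2=2(1-c)\Psi(H,D)$.

If $D\le H$, then $r-z_n\le\sqrt{2(1-c)D}-c\sqrt H/2$. When the right side is at most $-1$, part (b) gives $b_n(r)\ge\Phi(1)>3/4$. Otherwise $D$ is large, and $b_n(r)\ge\Phi(-\sqrt{2(1-c)D})\ge\frac32e^{-D}$.

If $D>H$, apply (4) with $r_1^2=8(1-c)H$, $r_2^2=4(1-c)(D-H)$ and $\ell=\lceil2/c\rceil$. Since $z_{n/\ell}\ge\sqrt{2(1-c)H}$,
$$b_n(r)\ge\Phi\big(-\sqrt{2(1-c)H}\big)\,\Phi\big(-\sqrt{(2-c)(D-H)}\big)\ge\frac{e^{-(1-c/2)D}}{9(1+\sqrt{2D})^2}\ge\frac32e^{-D}.\qquad∎$$

### Proof of Theorem 1

Discard indices of probability zero. For $0\le t\le1$, define
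$$\Lambda_i(t,y,z)=\mathbb E\Big[\mathbf 1\{J=i\}\,e^{\langle y,X\rangle-t\|X\|^2/2}\Big]\,e^{\langle z,v_i\rangle-(1-t)\|v_i\|^2/2}.$$
Each $\Lambda_i$ is positive and is annihilated by $\mathcal L=\partial_t+\frac12\Delta_y-\frac12\Delta_z$. Also
$$\nabla_y\Lambda_i=\Lambda_ia_i,\qquad\nabla_z\Lambda_i=\Lambda_iv_i,$$
where $a_i=a_i(t,y)$ is a weighted average of $X$ on $\{J=i\}$. Convexity gives $a_i\in\mathcal R_i$. Therefore $\|a_i-a_j\|\ge\|v_i-v_j\|$ at every $(t,y)$.

For $q>1$, put $\phi(\Lambda)=(\sum_i\Lambda_i^q)^{1/q}$ and $\omega_i=\Lambda_i^q/\sum_j\Lambda_j^q$. Direct differentiation gives
$$\Lambda_i\Lambda_j\,\partial_{ij}\phi=(q-1)\,\phi\,\big(\omega_i\mathbf 1\{i=j\}-\omega_i\omega_j\big).$$
Let $S_q(t)=\mathbb E\,\phi\big(\Lambda(t,\sqrt t\,g,\sqrt{1-t}\,g')\big)$, with $g'$ another independent standard Gaussian vector. Because $X$ is bounded, $\phi\circ\Lambda$ and the derivatives used here grow at most exponentially in $(y,z)$. So $S_q$ is continuous on $[0,1]$, and Gaussian integration by parts gives $S_q'=\mathbb E\,\mathcal L(\phi\circ\Lambda)$ on $(0,1)$. The terms containing first derivatives of $\phi$ vanish, leaving
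$$\begin{aligned}S_q'(t)&=\frac12\,\mathbb E\sum_{i,j}\Lambda_i\Lambda_j\,\partial_{ij}\phi\,\big(\langle a_i,a_j\rangle-\langle v_i,v_j\rangle\big)\\&=\frac{q-1}4\,\mathbb E\Big[\phi\sum_{i,j}\omega_i\omega_j\big(\|a_i-a_j\|^2-\|v_i-v_j\|^2\big)\Big]\ge0.\end{aligned}$$
Letting $q\to\infty$ gives $\mathbb E\max_i\Lambda_i(1,g,0)\ge\mathbb E\max_i\Lambda_i(0,0,g')$. The two sides are the Bayes probabilities of correctly identifying $J$ from $X+g$ and from $v_J+g'$.

For the last assertion, take a regular simplex of side $d$. The nearest-vertex rule has error $e_s(d)$ under every prior. ∎

### Proof of Corollary 1

Randomized tests form a convex, weak-* compact subset of $L^\infty(\mathbb R^p)^s$. The error at each mean is affine and weak-* continuous. By the minimax theorem, the least worst-case error is attained and equals the supremum of the Bayes errors over finitely supported priors. Theorem 1 bounds these by $e_s(d)$. The uniform prior on a regular simplex gives equality. ∎

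### Proof of Theorem 2

We prove the bound $U(s,n)$ for at most $s$ regions, where $s\ge2$. Put $t=n\gamma^2$ and, in this proof only, $\eta=2\sqrt\gamma\le1/50$. Assume $t\ge1$, since otherwise $U(s,n)>1$.

For each pair of regions choose an affine function $f_{ij}=-f_{ji}$, with unit gradient $w_{ij}$, such that $f_{ij}\ge\gamma/2$ on $\mathcal R_i$. Split the anchors into Gaussian matrices $G_0$ and $G_1$, with $n_0=\lceil\eta n\rceil$ and $n_1=n-n_0\ge(1-2\eta)n$ rows. The predictor knows both matrices and sees $G_0X$ and $G_1X$.

**Step 1: centering.** Let $\hat X=G_0^\top G_0X/n_0$ and
$$Q=\{x:\ |\langle w_{ij},x-\hat X\rangle|\le\eta\ \text{ for all }i\ne j\}.$$
Apply the chi-square bound to $\|G_0(w_{ij}\pm X)\|^2$, and polarize. Since $\|w_{ij}+X\|^2+\|w_{ij}-X\|^2\le4$,
$$\mathbb P(X\notin Q)\le2s^2e^{-n_0\eta^2/8}\le2s^2e^{-t}.$$
Let $x_*$ be the point of least norm in $Q$, and put $X_0=X-x_*$. When $X\in Q$, we have $\langle X_0,x_*\rangle\ge0$, and so
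$$\|X_0\|\le1,\qquad|\langle w_{ij},X_0\rangle|\le2\eta.\tag{5}$$

**Step 2: a statistic.** Put $\theta=X_0/\|X_0\|$, using a fixed unit vector if $X_0=0$. Let $\chi=\|G_1\theta\|$ and $h=G_1\theta/\chi$. The predictor can compute $G_1X_0$, and hence almost surely $h$. Let $h'$ be a unit vector orthogonal to $h$, chosen as a measurable function of $h$.

With an auxiliary standard normal variable $\xi$, set
$$\rho=(1-\eta)\sqrt{n_1},\qquad\lambda=\frac1{\sqrt{(1-\eta^2)n_1}},\qquad\omega=\frac{\rho\|G_1X_0\|}{n_1}+\lambda\xi.$$
Let $u=\omega h+\sqrt{1-\omega^2}\,h'$ if $|\omega|\le1$, and $u=h'$ otherwise. The predictor forms
$$T=\rho x_*+G_1^\top u.$$
Note that $\rho\ge(1-3\eta)\sqrt n$.

**Step 3: its distribution.** Put $\kappa=\sqrt{(\lambda^2\chi^2-1)_+}$. Realize $\xi$ as $(\xi_1+\kappa\xi_2)/\sqrt{1+\kappa^2}$, with fresh independent standard normals $\xi_1,\xi_2$. This variable is standard normal and independent of $(X,G_0,G_1)$, as required.

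Conditional on $(X,G_0,G_1\theta,\xi_1,\xi_2)$, the unit vector $u$ is fixed, and $P_{\theta^\perp}G_1^\top u$ is standard Gaussian on $\theta^\perp$. Therefore
$$\tilde g=\xi_1\theta+P_{\theta^\perp}G_1^\top u$$
is standard Gaussian in $\mathbb R^p$ and independent of $(X,G_0,G_1\theta,\xi_2)$.

Let $A$ be the event that $X\in Q$, $|\chi^2/n_1-1|\le4\gamma=\eta^2$ and $|\xi_2|\le2\sqrt t$. Define
$$\tilde X=X+(\chi^2/n_1-1)X_0+(\kappa\xi_2/\rho)\,\theta\quad\text{on }A,$$
and $\tilde X=X$ elsewhere. Then $\tilde X$ is bounded, and $(\tilde X,J)$ is independent of $\tilde g$.

On $A\cap\{|\xi|\le2\sqrt t\}$ we have $|\omega|\le(1-\eta)\sqrt{1+\eta^2}+3\gamma\le1$ and $\lambda\chi=\sqrt{1+\kappa^2}$. Hence
$$\langle\theta,G_1^\top u\rangle=\chi\omega=\rho\|X_0\|\chi^2/n_1+\xi_1+\kappa\xi_2,$$
which gives $T=\rho\tilde X+\tilde g$. This event fails with probability at most $(2s^2+6)e^{-t}\le4s^2e^{-t}$.

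**Step 4: the margin.** On $A$ we have $\kappa^2\le3\eta^2$. By (5),
$$|\langle w_{ij},\tilde X-X\rangle|\le8\eta\gamma+2\sqrt3\,\eta\gamma\sqrt n/\rho\le12\eta\gamma.$$
Thus, on $\{J=i\}$, the point $\tilde X$ lies in the convex set $\{x:f_{ij}(x)\ge(1/2-12\eta)\gamma\text{ for all }j\ne i\}$. These sets are at mutual distance at least $(1-24\eta)\gamma$. By Theorem 1, some rule identifies $J$ from $\rho\tilde X+\tilde g$ with error at most $e_s((1-27\eta)\gamma\sqrt n)$. Applying that rule to $T$ proves the bound. ∎

### Proof of Theorem 3

Divide the regions into at most $s$ groups of size at most $\lceil m/s\rceil$. There are fewer than $m^2/(2s)$ pairs within groups. Use the corresponding vectors $w_{ij}$ as anchors.

Let $S$ be the set of indices $i$ such that $f_{ij}(X)>0$ for every other $j$ in the group of $i$. These neurons determine $S$. It contains $J$, and at most one index from each group.

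Conditional on $S$, the input lies in at most $s$ regions. Add $n$ independent Gaussian anchors and apply the preceding proof to each conditional law. The average error is at most $U(s,n)$, so some realization of the anchors achieves this bound. ∎

### Proof of Lemma 3

Draw the vectors independently and uniformly from the sphere. Property (i) fails with probability at most $F^2e^{-N\eta^2/2}\le e^{2k-k/(2\eta^2)}<1/4$.

For (ii), represent subspaces by $k\times N$ matrices with orthonormal rows. Put $r=(\eta/2)\sqrt{k/N}\ge\eta^3/3$. By the volume bound, this set of matrices has an $r$-net in operator norm with at most $(9/\eta^3)^{kN}$ elements.

If (ii) fails, some net element maps more than $\eta^2F$ of the vectors to length greater than $(1+\eta/2)\sqrt{k/N}$. For one vector this has probability at most $e^{-k\eta^2/8}$. The failure probability is therefore at most
$$(9/\eta^3)^{kN}\,2^F\,e^{-\eta^4kF/8}.$$
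Since $N\le2\eta^5F$ and $k\ge\eta^{-10}$, its logarithm is at most
$$\eta^4kF\big(2\eta\log(9/\eta^3)+\eta^6-1/8\big).$$
For small $\eta_0$, the probability is below $1/4$. ∎

### Proof of Theorem 4

Put $t=k\gamma^2$.

**Step 1: the lines.** In case (a), use one line of $s$ labels. The number of incidences is $F=s$.

In case (b), Bertrand's postulate gives a prime $q$ with $m/(2s)<q\le m/s$. Then $q\ge s$. Identify $sq$ of the labels with $\{0,\dots,s-1\}\times\mathbb F_q$. The graphs of the $q^2$ affine functions over $\mathbb F_q$ are $s$-element sets, and any two share at most one label. Since $q^2>m^2/(4s^2)\ge Kk/(4s)$, we can keep $\lceil\eta^{-9}k/s\rceil$ of them. Discard unused labels. The number of incidences satisfies $\eta^{-9}k\le F\le2\eta^{-9}k\le k^2$.

In both cases Lemma 3 applies, and (1) uses at most $Kk\le p$ coordinates. Pad with zeros to reach dimension $p$.

**Step 2: the regions.** If labels $i\ne j$ share a line $L'$, put
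$$w_{ij}=\big(v_{L',i}-v_{L',j},\ \ \eta(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})\big).$$
If they share no line, replace the first block by zero. In case (a), omit the second block. Then $w_{ji}=-w_{ij}$ and $\|w_{ij}\|\le\sqrt2(1+\eta)$. The compact convex sets
$$\mathcal R_i=\big\{x:\ \|x\|\le1,\ \ \langle w_{ij},x\rangle\ge(1+\eta)\gamma/\sqrt2\ \text{ for all }j\ne i\big\}$$
are therefore at mutual distance at least $\gamma$.

Condition on the incidence $(L,i)$. Each $\langle w_{ij},X'\rangle$ is normal with variance at most $4/N$. There are three kinds of constraint.

- If $j\in L\setminus\{i\}$, the mean is at least $(1-\eta)a$, which exceeds the threshold by at least $\eta\gamma/\sqrt2$. The constraint fails with probability at most $e^{-\eta^2\gamma^2N/16}\le e^{-t/\eta}$.
- If $j\notin L$, we are in case (b), so $\gamma\le\eta^5/\sqrt s$. The mean is at least $\eta^2/\sqrt s-2a$, which exceeds the threshold by at least $\eta^2/(2\sqrt s)$. The constraint fails with probability at most $e^{-k/(32s)}$. There are at most $k^2$ such labels, and $k/s\ge K\max\{\sqrt k,t\}$. Their total failure probability is at most $e^{-t/\eta}$.
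- We have $\|X'\|\le2\eta+\tau\|g\|\le1$ unless $\|g\|>(1+\eta)\sqrt N$. This has probability at most $e^{-\eta^2N/2}\le e^{-t/\eta}$.

Hence $\mathbb P(X'\notin\mathcal R_J)\le2se^{-t/\eta}$. The conditional mean of $X'$ satisfies every constraint strictly, so each region has nonempty interior.

Let $X=X'$ when $X'\in\mathcal R_J$, and otherwise draw $X$ uniformly from $\mathcal R_J$. The resulting law belongs to $\mathcal P(p,m,\gamma)$, and its support is the union of the regions. The correction changes the error of any rule by at most $2se^{-t/\eta}$. It remains to bound the error for $X'$.

**Step 3: what the layer sees.** Fix $\alpha$ and reveal $L$ to the predictor, which can only lower the error. Let $V\subset\mathbb R^N$ be a $k$-dimensional subspace containing the first blocks of the anchors. Write $v=v_{L,J}$. Given $L$, the pair $(\alpha^\top X',\|X'\|)$ is a function of
$$P_V(av+\tau g)\qquad\text{and}\qquad\|P_{V^\perp}(av+\tau g)\|.$$
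Given $v$, these two quantities are independent. By rotational invariance, the square of the second has the law of $(a\|P_{V^\perp}v\|+\tau g_0)^2+\tau^2\chi^2_{N-k-1}$, with an independent standard normal $g_0$. So the pair can be simulated from one observation in $V\times\mathbb R$, with standard Gaussian noise and mean
$$\mu=(a/\tau)\big(P_Vv,\ \|P_{V^\perp}v\|\big).$$

Call an incidence *good* if $\zeta=\|P_Vv\|^2\le(1+\eta)^2k/N$. In that case $\zeta\le\eta$. Using $1-\sqrt{1-\zeta}\le\zeta$, we get
$$\|\mu-(0,a/\tau)\|\le\frac a\tau\sqrt{\zeta(1+\zeta)}\le\frac{(1+4\eta)(1+\eta)^{3/2}}{1-3\eta}\sqrt{t/2}\le(1+10\eta)\sqrt{t/2}.$$

Let $\nu$ be the fraction of incidences that are not good. At most a fraction $2\nu$ of the lines have fewer than $s/2$ good incidences. So, with probability at least $1-3\nu$, the drawn incidence is good and its line has at least $s/2$ good incidences.

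Reveal also whether the incidence is good. On the event just described, $J$ is uniform on the good labels of $L$. The error is therefore at least
$$(1-3\nu)\,b_{s/2}\big((1+10\eta)\sqrt{t/2}\big).\tag{6}$$
Lemma 3 gives $\nu\le\eta^2$, which proves (2).

**Step 4: oblivious anchors.** Use one line of $s$ labels. Draw its vectors uniformly from the sphere, conditioned on property (i) of Lemma 3. Since $s\le e^k$, this property has probability at least $3/4$. Step 2 and the bound (6) use only (i).

For each fixed $V$, the expectation of $\nu$ is at most $2e^{-k\eta^2/8}\le\eta^2$. Average (6) over the vectors and over any given distribution of anchors. Some choice of the vectors then gives the required bound. ∎

### Proof of Corollary 2

Fix $\eta$ and $s\ge4$, and increase the margin to $\sqrt{(\log s)/k}$. Condition (b) of Theorem 4 eventually holds. By Lemma 2(b),
$$\liminf\mathcal E(k)\ge(1-\eta)\,\Phi\Big(z_{s/2}-(1+10\eta)\sqrt{(\log s)/2}\Big)-2s^{1-1/\eta}.$$
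Let $s\to\infty$, and then $\eta\to0$. ∎

### Proof of Theorem 5

**Upper bound.** The $p$ coordinates determine $J$, and so do the at most $\binom m2$ separating functions. For the third term, take $s=\min\{m,\lceil\gamma^2m^2\rceil+1\}$. By Lemma 2(a), $U(s,n)\le\delta$ for some $n=O(\gamma^{-2}\log(s/\delta))$. If $s=m$, use Theorem 2. Otherwise use Theorem 3, which adds at most $\gamma^{-2}/2$ neurons. Finally, $s\le2(1+\gamma m)^2$.

**Lower bound.** Fix $\eta=\eta_0$ and a large absolute integer $s_0$. Write $t=k\gamma^2$. We claim that $\mathcal E(k)>\delta$ whenever Theorem 4 applies through (a) or (b), with
$$s\ge s_0,\qquad\tfrac1{10}\log s\le t\le\log(s/\delta).\tag{7}$$
Put $\delta'=\min\{1/2,se^{-t}\}\ge\delta$. Since $t$ is large, the radius $r$ in (2) satisfies
$$r^2\le3t/4\le t-\log2\le\Psi\big(\log(s/2),\log(1/\delta')\big).$$
Lemma 2(c), with $c=1/2$, gives $b_{s/2}(r)\ge3\delta'/2$. Also $2se^{-t/\eta}\le\delta'/10$ by (7). The claim follows from (2).

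Next choose $\gamma_0$ and $c_0$ small in terms of $s_0$, and then $k_0$ large. Let $M$ be the minimum in the theorem, and put $k=\lfloor c_0M\rfloor$. If $k<k_0$, the bound $W\ge1$ suffices. Otherwise $K\le k\le p/K$ and $m^2/k\ge1/c_0$. Thus $s_0$ satisfies condition (b) at every margin up to $\gamma_0$. There are three cases.

1. If $t\le\log s_0$, increase the margin to $\sqrt{(\log s_0)/k}\le\gamma_0$ and take $s=s_0$.
2. If $\log s_0<t\le\log(1/\delta)$, take $s=s_0$.
3. Otherwise $t$ exceeds both $\log s_0$ and $\log(1/\delta)$. Then $t\le c_0\log(1+\gamma m)+c_0t$, so $\gamma m\ge e^{10t}$.
   - If $\gamma^{-2}\le e^{8t}$, take $s=\lfloor e^{10t}\rfloor$. Condition (a) holds because $10t\le k\le te^{8t}$.
   - If $\gamma^{-2}>e^{8t}$, take $s=\lceil e^t\rceil$. Condition (b) holds because each of $\sqrt m$, $\sqrt k$, $\gamma^{-2}$ and $m^2/k=\gamma^2m^2/t$ is at least $e^{4t}$.

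In each case (7) holds. Hence $W(\delta)\ge k+1\ge c_0M$. ∎

### Proof of Theorem 6

Fix $c\in(0,1/2)$. By continuity and homogeneity, changing the arguments of $\Psi(H,D)$ by $o(H+D)$ changes its value by a factor $1+o(1)$.

**Upper bounds.** Take $s=\lceil s_+\rceil$ and $n=\lceil(1+c)k^*(s_+)\rceil$. By Lemma 2(a), the first term of $U(s,n)$ is eventually at most $\delta/2$. So is the second, because $n\gamma^2\ge4\log(s_+/\delta)$. Theorem 2 or Theorem 3 now applies, with at most $\gamma^{-2}/2=o(n)$ additional neurons. For $W_0$, replace $s_+$ by $m$ and use Theorem 2.

**Lower bounds.** Fix $\eta$ small in terms of $c$. For a target value $\bar s\to\infty$, put $k=\lfloor(1-c)k^*(\bar s)\rfloor$ and $t=k\gamma^2$. Eventually $\log(\bar s/\delta)\le t\le8\log(\bar s/\delta)$.

Suppose Theorem 4 applies with some $s\to\infty$ such that $s\le\bar s$ and $\log(\bar s/s)=o(t)$. Then the radius in (2) eventually satisfies
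$$r^2\le2(1-c/2)\,\Psi\big(\log(s/2),\log(1/\delta)\big),$$
and $2se^{-t/\eta}\le\delta/10$. By Lemma 2(c), the error at width $k$ exceeds $\delta$. It remains to choose $s$.

- For $W_0$, take $s=\bar s=m$. Here $m\le e^t\le e^k$, so the last assertion of Theorem 4 applies.
- If $k^*(s_+)=o(m)$, then $\gamma^{-2}=o(m)$ and eventually $s_+=m$. Take $s=\bar s=m$, which satisfies (a).
- For the general bound, pass to subsequences. By the preceding case, we may assume that $k^*(s_+)/m$ is bounded away from zero. Take $\bar s=s_-$, so that $k/m$ is also bounded away from zero. Let $s$ be the largest integer satisfying (b). Then $s\to\infty$. Since $\gamma^{-2}=k/t$ and $m^2/k=\gamma^2m^2/t$, we have $s\le s_-$ and $s_-/s=O(t)$.

Letting $c\to0$ proves the lower bounds. Finally, $s_-=s_+$ when $\gamma\le m^{-3/4}$. ∎

### Proof of Theorem 7

Put $x=\gamma\sqrt{k/2}-\sqrt{2\log m}$. Both minimax errors are monotone in $x$ and lie in $[0,1]$. It therefore suffices to prove convergence to $\Phi(-x)$ for each fixed $x$. In that case $k\gamma^2=(4+o(1))\log m$ and $\gamma=O((\log m)^{-9/2})$.

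In Theorem 2, the term $4m^2e^{-k\gamma^2}$ tends to zero, and
$$(1-54\sqrt\gamma)\,\gamma\sqrt{k/2}=\sqrt{2\log m}+x+o(1).$$
The formula for $e_m$ then gives $\limsup\mathcal E_0(k)\le\Phi(-x)$.

For the lower bound, apply Theorem 4(a) with $s=m$ and $\eta=1/\log m$. The additive term tends to zero, and the radius is $\sqrt{2\log m}+x+o(1)$. Since $z_{m/2}=\sqrt{2\log m}+o(1)$, Lemma 2(b) gives $\liminf\mathcal E(k)\ge\Phi(-x)$. The inequality $\mathcal E\le\mathcal E_0$ completes the proof. ∎
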